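# Population recovery with a different noise around each center

Claude

*Autonomous unpublished manuscript*

**Abstract** In noisy population recovery, a distribution on $k$ binary vectors, the *centers*, is estimated from samples whose bits were flipped independently. If all centers suffer the same known noise, polynomially many samples suffice. Wigderson and Yehudayoff asked what happens when each center has its own noise. We answer this question for flip probabilities that may depend on both the center and the coordinate, and lie in an interval $[p,p+\gamma]$ with $0<p<1/2$ fixed.

Suppose that the centers and all flip probabilities are known. The worst-case sample complexity then has three regimes. It is polynomial for $\gamma\le k^{-1-\Omega(1)}$. It is $\exp(k^{1-c+o(1)})$ for $\gamma=k^{-c}$ with $1/2<c<1$. It becomes infinite at $\gamma=\Theta(\sqrt{\log k/k})$, and we determine this threshold up to a constant factor. The impossibility comes from an explicit population whose samples are distributed exactly like those of a single vector that does not belong to it. We also determine how far apart two indistinguishable populations can be, and show that for constant $\gamma$ the separation between centers needed to guarantee recovery is $\Theta(\log k)$.

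**Keywords** Population recovery · Mixtures of product distributions · Identifiability · Lower bounds

## 1 Introduction

A small population of vectors can be recovered from very noisy samples. Wigderson and Yehudayoff (2016) showed this with a quasi-polynomial algorithm, and De et al. (2016) later gave a polynomial one. In both works, every member of the population passes through the same channel.

This work measures how much that assumption can be relaxed. Differences between the channels that are polynomially small in the population size already make recovery exponentially expensive. Somewhat larger differences, still polynomially small, make it impossible. Knowing the channels exactly does not help.

*A roadmap* Section 1.1 presents the model and the results. Sections 1.2 and 1.3 explain the ideas behind the examples and behind the matching algorithm. Section 1.4 compares them with earlier work.

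### 1.1 Noise that depends on the center

*A survey with imperfect coins* Consider a survey that uses randomized response (Warner 1965), where subjects are told to flip each answer with probability $0.4$. The subjects fall into $k$ types, and a type is a vector of true answers. Suppose that a subject who finds a question embarrassing flips it slightly more often, say with probability $0.401$. Which questions are embarrassing depends on the type. Suppose also that a pilot study has revealed all the types and all these deviations. Can we estimate the frequency of each type?

This is an instance of the last question in Wigderson and Yehudayoff (2016, Sect. 5), which asks for conditions that allow recovery when each center has its own noise, known or unknown.

#### 1.1.1 Definitions and results

Fix $0<p<1/2$ and let $\nu=1-2p$. Hidden constants may depend on $p$, and $\log$ is in base 2.

A *system with spread $\gamma$* is a set $V\subseteq\{0,1\}^n$ of distinct centers, together with flip probabilities
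$$p_{v,i}\in[p,p+\gamma]\qquad(v\in V,\ i\in[n]).$$
Given a distribution $\pi$ on $V$, a sample is produced by drawing $v$ from $\pi$ and flipping each coordinate $i$ independently with probability $p_{v,i}$. The dimension $n$ is unrestricted. We always assume $0<\gamma\le\nu/4$, so all flip probabilities are bounded away from $1/2$. Three derived parameters are used throughout:
$$g=\frac{\gamma}{\nu},\qquad \varepsilon=\frac{g}{1-g},\qquad \kappa=2\left\lceil \frac{2\ln(1/g)}{g^{2}}\right\rceil+1 .$$
Note that $g\le1/4$, $\varepsilon\le2g$ and $\kappa=O(\gamma^{-2}\log(1/\gamma))$.

Our basic example is a population that impersonates a vector outside it.

**Theorem 1.1** *There is a system with spread $\gamma$, whose centers are the zero vector and $\kappa$ other vectors, with the following property. Some distribution on the $\kappa$ nonzero centers produces exactly the same distribution of samples as the zero vector alone. The zero vector has the same flip probability in all coordinates.*

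In the *distribution recovery problem*, the algorithm is given $V$ and all the numbers $p_{v,i}$. With probability at least $2/3$, it must estimate every $\pi(v)$ to within $\alpha$, where $0<\alpha\le1/3$. Let $N(k,\gamma,\alpha)$ be the least number of samples that suffices for every system with spread $\gamma$ and at most $k$ centers. It is $\infty$ if no number suffices. Lower bounds on $N$ also apply when the centers or the noise are unknown.

The following is our main result.

**Theorem 1.2** *Let $0<a\le1$, and let $k$ be sufficiently large in terms of $p$ and $a$.*

1. *If $\gamma\le k^{-1-a}$, then $N(k,\gamma,\alpha)\le(k/\alpha)^{O(1/a)}$.*
2. *If $\gamma\le\frac{\nu}{14}\sqrt{\ln k/k}$, then*
$$\tfrac13\,e^{\gamma(k-1)/\nu}\ \le\ N(k,\gamma,\alpha)\ \le\ k^{O(\gamma k+\log(k/\alpha))}.$$
3. *If $\gamma\ge2\nu\sqrt{\ln k/k}$, then $N(k,\gamma,\alpha)=\infty$.*

The two critical exponents, $1$ and $1/2$, do not depend on the noise level $p$. Item 2 also shows that, as $\gamma\to0$, the number of centers in Theorem 1.1 is optimal up to a constant factor. All our upper bounds concern the number of samples, and we make no claims about running time.

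When the flip probabilities are unknown, an error of order $\gamma k$ is unavoidable. In the polynomial regime it is also attainable.

**Theorem 1.3** *Let $k\ge2$. An algorithm that is given $V,p,\gamma$, but not the numbers $p_{v,i}$, cannot guarantee error less than $\frac12\big(1-(1-g)^{k-1}\big)$ with any number of samples.*

*Under the assumptions of Theorem 1.2(1), an algorithm that is given neither $V$ nor the numbers $p_{v,i}$ can use $n(k/\alpha)^{O(1/a)}$ samples to find, with probability at least $2/3$, a distribution $\pi'$ with $\max_x|\pi'(x)-\pi(x)|\le\alpha+4gk$.*

One may hope to at least locate the population approximately. Consider two systems with spread $\gamma$ and at most $k$ centers each, with distributions that produce identically distributed samples. Let $R(k,\gamma)$ be the largest possible Hamming distance between the two sets of centers, measured at their closest pair.

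**Theorem 1.4** *For all $k$ and $\gamma$,*
$$2\left\lfloor\frac{\log k}{\log\kappa}\right\rfloor\ \le\ R(k,\gamma)\ \le\ \frac{\log k}{\log(1/\varepsilon)}.$$
*In particular, if $\gamma\to0$ and $\log k/\log(1/\gamma)\to\infty$, then $R(k,\gamma)=(1+o(1))\log k/\log(1/\gamma)$.*

One may also assume that the centers are far from each other. Call a system *$\Delta$-separated* if every two of its centers are at distance at least $\Delta$. For constant $\gamma$, the separation that guarantees recovery is $\Theta(\log k)$.

**Theorem 1.5** *For $k>\kappa$, there is a system with spread $\gamma$ and at most $k$ centers that is $\Omega\big(\gamma^2\log k/\log^3(1/\gamma)\big)$-separated, in which two distributions with disjoint supports produce identically distributed samples.*

*In every known system with at most $k$ centers that is $8\nu^{-2}\ln(4k)$-separated, $O(k/\alpha^2)$ samples suffice to estimate $\pi$ to within $\alpha$ in $L_1$.*

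Finally, recovery can fail even if the noise does not vary between coordinates.

**Proposition 1.6** *For large $k$, there is a system with at most $k$ centers and spread $O(1/\log k)$, in which $p_{v,i}$ depends only on $v$, and two distributions with disjoint supports produce identically distributed samples.*

### 1.2 Imposters

Think of the noise as acting in two stages. First come some *extra flips*, with probabilities at most $g$ that depend on the center. Then comes the common noise $p$.

Give the zero vector extra flips in all coordinates, and condition on the first one occurring at position $i$. The result looks like the center $e_i$, the $i$th unit vector, with extra flips only after position $i$. So the unit vectors can impersonate the zero vector, except on the exponentially unlikely event that there is no extra flip. This gives the exponential lower bound.

Theorem 1.1 requires removing this exceptional event. If $e_i$ has extra flips in its own coordinate $i$ as well, then it sometimes produces the zero vector, and so it absorbs a $g^2$ fraction of what is left of the event. Now add one more coordinate, and use this absorption only when the new coordinate is 0. Each step tilts the leftover mass slightly towards the value 1 in the new coordinate. After about $g^{-2}\log(1/g)$ steps, the leftover is itself a legal noisy center, and it is different from zero.

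### 1.3 Recovery below the threshold

Our algorithm follows the two-phase plan of Wigderson and Yehudayoff. The estimation phase removes the common noise, and estimates the distribution that results from the extra flips alone. The aggregation phase solves a linear system for $\pi$.

Comparing the diagonal of the obvious linear system with the rest of it works only up to spread about $1/\sqrt k$. The obstacles are *hubs*, points of the cube that are adjacent to very many centers. We show that there are few hubs, and that the interference around each of them can be cancelled exactly. This gains the factor $\sqrt{\log k}$ that is needed to meet Theorem 1.1.

### 1.4 Discussion and related work

*Population recovery* The problem originates in Dvir et al. (2012), for erasures, where Moitra and Saks (2013) solved it in polynomial time. For bit flips, the $k^{O(\log k)}$ bound of Wigderson and Yehudayoff was improved to $k^{O(\log\log k)}$ by Lovett and Zhang (2015), and to a polynomial by De et al. (2016). Lovett and Zhang (2017) treat unknown flip probabilities. De et al. (2017) and Polyanskiy et al. (2017) give sharp bounds for populations of unbounded size. In all these works the noise is the same for all centers.

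Our estimation phase borrows two ideas from this line of work. Damping far centers by an event is due to Lovett and Zhang (2015). Restricting a polynomial to a down-closed family of monomials is due to De et al. (2016). We add control of the estimator away from the centers, which is what makes the exponent in the condition $\gamma\le k^{-1-a}$ independent of $p$.

*Mixtures of product distributions* Our samples come from such a mixture. General mixtures are not identifiable (Gyllenberg et al. 1994), although generic ones are in high enough dimension (Allman et al. 2009). Gordon et al. (2024) identify mixtures in which $2k-1$ coordinates each separate all the components, at a cost exponential in $k$. Our components are instead small perturbations of a family that is always identifiable, and we ask how large the perturbation may be. The first-flip argument of Sect. 1.2 is a case of the familiar way in which a decision tree defines a mixture (Feldman et al. 2008; Chen and Moitra 2019). We are not aware of an earlier version of the exact identity behind Theorem 1.1, or of the threshold $\sqrt{\log k/k}$.

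*Gaussians* Regev and Vijayaraghavan (2017) showed that separation of order $\sqrt{\log k}$ is the threshold for learning spherical Gaussian mixtures from polynomially many samples. Hamming distance is squared Euclidean distance, so Theorem 1.5 is an analogue of their result. Both lower bounds use a counting argument. Ours gives exact equality of the sample distributions, which cannot occur for distinct Gaussian mixtures.

### 1.5 Organization

Section 2 contains all the examples, and the short converses in Theorems 1.4 and 1.5. Section 3 proves the upper bounds in Theorem 1.2. Section 4 treats unknown centers and noise.

## 2 Imposters

We first make the two stages precise. Put $\theta_{v,i}=(p_{v,i}-p)/\nu\in[0,g]$. Let $Q_v$ be the distribution obtained from $v$ by flipping each coordinate $i$ independently with probability $\theta_{v,i}$. A sample $y$ from $v$ can be produced by drawing $x$ from $Q_v$ and then flipping each bit with probability $p$. Thus the distribution of the samples is determined by
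$$F=\sum_{v\in V}\pi(v)Q_v .$$
It also determines $F$, since the common noise is an invertible linear map. Any choice of numbers $\theta_{v,i}\in[0,g]$ defines a system with spread $\gamma$.

### 2.1 An approximate imposter

Let $n=k-1$ and $V=\{0,e_1,\dots,e_n\}$. Set $\theta_{0,j}=g$ for all $j$. Set $\theta_{e_i,j}=0$ for $j\le i$, and $\theta_{e_i,j}=g$ for $j>i$. Conditioning on the first extra flip gives
$$Q_0=(1-g)^n\delta_0+\sum_{i=1}^n g(1-g)^{i-1}Q_{e_i},\tag{2.1}$$
where $\delta_0$ is the point mass at zero.

*Proof of the lower bound in Theorem 1.2(2)* Let $\pi(0)=1$. Let $\pi'(0)=0$, and let $\pi'(e_i)$ be proportional to $(1-g)^{i-1}$. By (2.1), the samples of $\pi$ and $\pi'$ are at statistical distance at most $(1-g)^n\le e^{-g(k-1)}$. A recovery algorithm distinguishes them with advantage $1/3$, so it needs at least $e^{g(k-1)}/3$ samples. □

*Proof of the lower bound in Theorem 1.3* The right side of (2.1) comes from a second system on the same centers, in which the zero vector has no extra flips. The two systems produce the same samples. The weight of the zero vector is $1$ in the first and $(1-g)^{k-1}$ in the second. □

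### 2.2 A perfect imposter

Encode a measure $G$ on the cube by the polynomial $\sum_xG(x)\prod_{i:x_i=1}X_i$. For numbers $s_i\in[0,g]$, the polynomial
$$\prod_{i:v_i=0}(1+s_iX_i)\prod_{i:v_i=1}(s_i+X_i)\tag{2.2}$$
encodes a positive multiple of $Q_v$, with $\theta_{v,i}=s_i/(1+s_i)\le g$.

*Proof of Theorem 1.1* Let $n=\lceil2g^{-2}\ln(1/g)\rceil$, and use the coordinates $0,1,\dots,n$. Put $P_i=\prod_{j=i+1}^n(1+gX_j)$. For every $s$ we have $1+gX_i=(1-gs)+g(s+X_i)$, and therefore
$$P_{i-1}=(1-gs)P_i+g(s+X_i)P_i.$$
Unrolling this recursion,
$$P_0=(1-gs)^n+g\sum_{i=1}^n(1-gs)^{i-1}(s+X_i)P_i.\tag{2.3}$$

Write $(1+gX_0)P_0=P_0+gX_0P_0$. Expand the first summand by (2.3) with $s=g$, and the second by (2.3) with $s=0$. With $\rho=1-g^2$, the result is
$$\prod_{j=0}^n(1+gX_j)=g\Big(\frac{\rho^n}{g}+X_0\Big)+g\sum_{i=1}^n\rho^{i-1}(g+X_i)P_i+g^2\sum_{i=1}^nX_0X_iP_i.\tag{2.4}$$

By the choice of $n$, we have $\rho^n\le e^{-g^2n}\le g^2$, so $\rho^n/g\le g$. Hence every term in (2.4) is a positive multiple of a polynomial of the form (2.2). The center on the left is $0$. The centers on the right are $e_0$, the vectors $e_i$, and the vectors $e_0+e_i$, for $1\le i\le n$. These are $2n+1=\kappa$ distinct nonzero vectors. Dividing by the total mass expresses $Q_0$ as a convex combination of their distributions. □

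*Proof of Theorem 1.2(3)* It suffices to treat $g=2\sqrt{\ln k/k}$. Then $\ln(1/g)\le\frac12\ln k$, so $n\le k/4+1$. The system has $2n+2\le k$ centers, and its samples do not distinguish $\pi(0)=1$ from $\pi(0)=0$. □

### 2.3 Distant imposters

Systems can be concatenated. A center of the concatenation is a choice of a center in each block, and each block keeps its own flip probabilities. The spread does not change.

*Proof of Theorem 1.4* Let $t=\lfloor\log k/\log\kappa\rfloor$, and take $2t$ blocks, each a copy of Theorem 1.1. The first population is zero in the first $t$ blocks, and uses the imposter distribution independently in each of the last $t$. The second population does the opposite. Each has $\kappa^t\le k$ centers, and their samples are identically distributed. A center of one differs from a center of the other in every block. This proves the lower bound.

For the upper bound, suppose that $\sum_{v\in V}\pi(v)Q_v=F=\sum_{u\in V'}\pi'(u)Q'_u$, and that $V$ and $V'$ are at distance $R$. Let
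$$W=\sum_{v\in V}\pi(v)Q_v(v),\qquad W'=\sum_{u\in V'}\pi'(u)Q'_u(u).$$
For $v\in V$ and $u\in V'$ we have $Q'_u(v)\le\varepsilon^RQ'_u(u)$. Hence
$$\pi(v)Q_v(v)\le F(v)\le\varepsilon^RW'.$$
Summing over $v$ gives $W\le k\varepsilon^RW'$. By symmetry, $W'\le k\varepsilon^RW$. Both sums are positive, so $k\varepsilon^R\ge1$.

The last assertion of the theorem holds since $\log\kappa=(2+o(1))\log(1/\gamma)$. □

The next two proofs use a simple observation. In a nontrivial linear dependence among probability distributions, the coefficients sum to zero. Its positive and negative parts, after normalization, are two equal mixtures with disjoint sets of components.

*Proof of Theorem 1.5* Let $q=\kappa+1$ and $m=\lfloor\log k/\log q\rfloor\ge1$. The $q$ distributions $Q_v$ of Theorem 1.1 span a space of dimension at most $q-1$. So the $m$-fold concatenation has $q^m\le k$ centers, whose distributions span a space of dimension at most $(q-1)^m$.

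View these centers as words of length $m$ over $q$ letters, and let
$$\Delta=\left\lceil\frac{m}{2q\ln(2q^2)}\right\rceil.$$
The number of words at distance less than $\Delta$ from a given word is at most
$$\sum_{i<\Delta}\binom miq^i\le(2q^2)^{\Delta-1}\Big(1+\frac1{2q}\Big)^m<e^{m/q}.$$
The greedy (Gilbert–Varshamov) choice therefore gives more than $q^me^{-m/q}\ge(q-1)^m$ words at pairwise distance at least $\Delta$. The corresponding centers are $\Delta$-separated, and their distributions are linearly dependent. Finally, $\Delta=\Omega(\log k/(q\log^2q))$, which is the claimed bound.

For the second part, assign each sample to a nearest center. Consider centers $u,v$ at distance $d$. By Hoeffding's inequality, a sample from $u$ is at least as close to $v$ as to $u$ with probability at most $e^{-\nu^2d/8}\le1/(4k)$. So the assigned center has distribution $\Lambda\pi$, where $\Lambda$ is a known stochastic matrix with diagonal entries at least $3/4$. In the $L_1$ operator norm, $\|\Lambda-I\|\le1/2$, and so $\|\Lambda^{-1}\|\le2$. It remains to estimate $\Lambda\pi$ to within $\alpha/2$ in $L_1$, which takes $O(k/\alpha^2)$ samples. □

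### 2.4 One flip probability per center

*Proof of Proposition 1.6* Let $m=\lfloor\frac13\log k\rfloor$ and $V=\{0,1\}^{3m}$. Let $\chi$ be the $\pm1$ parity of the first $m$ coordinates, and let $\chi'$ be that of the last $2m$. Put $\nu_0=11^{-1/m}\nu$ and
$$f=1+10\,\nu_0^{-m}\chi+10\,\nu_0^{-2m}\chi'-\nu_0^{-3m}\chi\chi'.$$
If every bit of $v$ is flipped with probability $(1-\nu_0t^{1/m})/2$, then the expectation of $f$ is
$$1+10\chi(v)\,t+10\chi'(v)\,t^2-\chi(v)\chi'(v)\,t^3.$$
This is positive at $t=1/20$. For the sign patterns $(+,+),(-,+),(+,-),(-,-)$ of $(\chi(v),\chi'(v))$, it is negative at $t=11,\frac12,2,1$, respectively.

For each $v$, choose a root $t\in[1/20,11]$. The resulting flip probability lies in $[p,p+3\nu/m]$. The sample distributions of the centers now form a square matrix that annihilates the nonzero vector $f$. They are therefore linearly dependent. □

## 3 A distribution recovery algorithm

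Any $k$ distinct vectors remain distinct on some set of at most $k-1$ coordinates (Bondy 1972). Indeed, we may keep adding a coordinate that separates two vectors not yet separated. By discarding the other coordinates, we assume from now on that $n<k$.

***Recovery algorithm***

**Input:** A system with at most $k$ centers, and samples.

**Estimation:** Estimate $F(z)$ for all $z\in\{0,1\}^n$, using Lemma 3.1.

**Aggregation:** Compute the left side of (3.4) from these estimates, and solve for $\pi$.

### 3.1 The estimation phase

We use one known fact, the small-error approximation of the OR function (Buhrman et al. 1999). There is an absolute constant $C_0$ such that, for all integers $\ell\ge1$ and all $0<\zeta\le1/3$, some real polynomial $h$ satisfies
$$\deg h\le C_0\sqrt{\ell\log(1/\zeta)},\qquad h(0)=1,\qquad|h(w)|\le\zeta\ \text{ for }w=1,\dots,\ell.\tag{3.1}$$

**Lemma 3.1** *Let $K\ge2$ and $n<K$. Let $U\subseteq\{0,1\}^n$ have size at most $K$, let $z\in\{0,1\}^n$, and let $0<\eta\le1/3$. There is a function $\phi:\{0,1\}^n\to\mathbb R$ with*
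$$\|\phi\|_\infty\le K^{O(gK+\log(K/\eta))}$$
*such that, for every $u\in U$ and every choice of flip probabilities in $[p,p+\gamma]$, a sample $y$ from $u$ satisfies*
$$|\mathbb E\,\phi(y)-Q_u(z)|\le\eta.$$
*If $3gK\le K^{-b}$ for some $0<b\le1$, then we can achieve $\|\phi\|_\infty\le(K/\eta)^{O(1/b)}$.*

*Proof* Translate so that $z=0$, and identify vectors with subsets of $[n]$. Put
$$\lambda=gK,\qquad r=\lceil C(\lambda+\log(K/\eta))\rceil,$$
where $C$ is a large constant depending on $p$. Call $u\in U$ *near* if $|u|\le r$, and *far* otherwise.

*The number of extra flips* We choose an integer $j\le r$ with
$$\sum_{i>j}\frac{(3\lambda)^i}{i!}\le2\cdot16^{-r}.\tag{3.2}$$
In general we take $j=r$. This works when $C\ge150$, since then the $i$th term is at most $(3e\lambda/i)^i\le16^{-i}$. If $3\lambda\le K^{-b}$, we take $j=\min\{r,\lfloor4r/(b\log K)\rfloor\}$. When this is less than $r$, the sum is at most $2K^{-b(j+1)}\le2\cdot16^{-r}$.

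*Damping far centers* Let $E$ be the set of $y$ such that $|y\cap u|<|u|/2$ for every far $u$. Let $A(x)$ be the probability that the common noise takes $x$ into $E$. By Hoeffding's inequality,
$$A(0)\ge1-Ke^{-\nu^2r/2}\ge\tfrac12,\qquad \mathbb E_{x\sim Q_u}A(x)\le e^{-\nu^2|u|/8}\ \text{ for far }u.\tag{3.3}$$
The second bound uses $p+\gamma\le\frac12-\frac\nu4$.

For $S\subseteq[n]$, let $A_S(y)$ be the probability of landing in $E$ when the bits of $y$ in $S$ are replaced by independent bits that equal 1 with probability $1-p$. Define
$$\psi_S(y)=A_S(y)\prod_{i\in S}\frac{y_i-p}{\nu}.$$
Let $y$ be obtained from $x$ by the common noise. The two factors of $\psi_S$ depend on disjoint sets of coordinates, so
$$\mathbb E[\psi_S(y)\mid x]=A(x\cup S)\,\mathbf 1[S\subseteq x]=A(x)\,\mathbf 1[S\subseteq x].$$

*The estimator* Take $h$ from (3.1) with $\ell=2r$ and $\zeta=\eta/4$. Its degree $D$ satisfies $D\le2C_0r/\sqrt C\le r$. Write $h(w)=\sum_sa_s\binom ws$. Here $a_s$ is the $s$th finite difference of $h$ at zero, so $|a_s|\le2^s$, and $a_s=0$ for $s>D$.

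Let $\mathcal D$ be the family of sets $S$ with $|S\setminus u|\le j$ for some near $u$. Put
$$H(x)=\sum_{S\in\mathcal D,\ S\subseteq x}a_{|S|},\qquad \phi=\frac1{A(0)}\sum_{S\in\mathcal D}a_{|S|}\psi_S .$$
Since $|\mathcal D|\le K2^r(n+1)^j$, we get $\|\phi\|_\infty\le K^j2^{O(r)}$. This gives both norm bounds.

Also, $\mathbb E[\phi(y)\mid x]=H(x)A(x)/A(0)$. As $A(0)\ge1/2$, it remains to prove that, for every $u\in U$,
$$\mathbb E_{x\sim Q_u}\Big[A(x)\,\big|H(x)-\mathbf 1[x=0]\big|\Big]\le\eta/2.$$
Let $J$ be the number of extra flips that take $u$ to $x$. Then $|x|\le|u|+J$ and $\Pr[J=i]\le\lambda^i/i!$.

*Near centers* If $J\le j$, then $|x|\le2r$ and all subsets of $x$ are in $\mathcal D$. So $H(x)=h(|x|)$, and the integrand is at most $\eta/4$. In any case the integrand is at most $3^{|x|}\le3^{r+J}$. By (3.2), the event $J>j$ contributes at most $2(3/16)^r\le\eta/4$.

*Far centers* Let $\delta=\nu^2/32$. For all $x$,
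$$|H(x)|\le\sum_{s\le D}\binom{|x|}s2^s\le(2/\delta)^De^{\delta|x|}.$$
Moreover, $\mathbb E\,e^{2\delta J}\le\exp(\lambda(e^{2\delta}-1))\le e^\lambda$. By Cauchy–Schwarz, (3.3) and $A^2\le A$, the expectation is at most
$$2(2/\delta)^D\,e^{\delta|u|}\,e^{\lambda/2}\,e^{-\nu^2|u|/16}\le2(2/\delta)^De^{\lambda-\delta r}.$$
Since $D\le2C_0r/\sqrt C$ and $\lambda\le r/C$, this is at most $\eta/2$ for large $C$. □

### 3.2 The aggregation phase

Let $\varepsilon_{u,i}=\theta_{u,i}/(1-\theta_{u,i})\in[0,\varepsilon]$, so that $Q_u(x)=Q_u(u)\prod_{i:x_i\ne u_i}\varepsilon_{u,i}$. For each center $v$ we shall choose numbers $\beta_{v,i}\in[0,\varepsilon]$, and use the test function
$$L_v(x)=\prod_{i:x_i\ne v_i}(-\beta_{v,i}).$$
Summing coordinate by coordinate gives
$$\sum_xL_v(x)F(x)=\sum_{u\in V}M(v,u)\,Q_u(u)\,\pi(u),\tag{3.4}$$
where
$$M(v,u)=\prod_{i:u_i=v_i}(1-\beta_{v,i}\varepsilon_{u,i})\prod_{i:u_i\ne v_i}(\varepsilon_{u,i}-\beta_{v,i}).$$
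For every choice of $\beta$,
$$M(v,v)\ge(1-\varepsilon^2)^k\ge e^{-2\varepsilon^2k},\qquad|M(v,u)|\le\varepsilon^{\operatorname{dist}(u,v)}.\tag{3.5}$$

If $u_i\ne v_i$, then setting $\beta_{v,i}=\varepsilon_{u,i}$ makes $M(v,u)=0$. In this case we say that $v$ *cancels* $u$ using coordinate $i$. A center $v$ can cancel several centers, provided it uses a different coordinate for each.

**Lemma 3.2** *Let $k$ be sufficiently large, and suppose $\varepsilon^2k\le\frac1{48}\ln k$. There is a choice of $\beta$ for which the smallest singular value of $M$ is at least $\frac12k^{-1/24}$.*

*Proof* Let $t=2k^{2/3}$. A *hub* is a point of the cube, not necessarily a center, that is adjacent to at least $t$ centers.

Two distinct points of the cube have at most two common neighbors. So $s$ hubs are together adjacent to at least $s(t-s+1)$ centers. For $s=\lfloor k^{1/3}\rfloor+1$ this exceeds $k$. Thus there are at most $k^{1/3}$ hubs.

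Call a center *special* if it is a hub or is adjacent to at least two hubs. If there are $s$ hubs, the number of special centers is at most $s+2\binom s2=s^2\le k^{2/3}$.

*Choosing $\beta$* A center that is a hub is its own *home*. Every other center that is adjacent to a hub picks one such hub as its home. A center $v$ with home $x$ cancels all other centers within distance one of $x$, as follows. It cancels $x\oplus e_j\neq v$ using coordinate $j$. If $v=x\oplus e_i$ and $x$ is a center, it cancels $x$ using coordinate $i$. No coordinate is used twice. All remaining $\beta_{v,i}$ are zero.

Say that an ordered pair $(v,u)$ of distinct centers *survives* if $v$ does not cancel $u$ in this way. A center that is not special has at most one hub within distance one, and this hub is its home. Therefore:

> $(*)$ If $(v,u)$ survives, and both $v$ and $u$ are within distance one of the same hub, then $v$ is special.

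For $d=1,2$, let $B_d$ be the zero-one matrix of surviving pairs at distance $d$. By (3.5), the off-diagonal part of $M$ has spectral norm at most
$$\varepsilon\|B_1\|+\varepsilon^2\|B_2\|+\varepsilon^3k.\tag{3.6}$$

*Distance one* In $B_1$, the row of a hub is zero. By $(*)$, the column of a hub has at most $k^{2/3}$ ones. Every other row or column has fewer than $t$ ones. The total number of ones is at most $k\log k$, because $k$ points of the cube span at most $\frac12k\log k$ edges (Hart 1976).

It follows that the squares of the diagonal entries of $B_1B_1^{\mathsf T}$ sum to at most $tk\log k$. The off-diagonal entries are at most 2. Their sum is at most the sum of the squared column sums of $B_1$, which is at most $tk\log k$. Bounding the spectral norm of $B_1B_1^{\mathsf T}$ by its Frobenius norm,
$$\|B_1\|\le(3tk\log k)^{1/4}=k^{5/12}(6\log k)^{1/4}.$$

*Distance two* A pair at distance two has two midpoints. By $(*)$, the surviving pairs with a hub as a midpoint lie in at most $k^{2/3}$ rows. They form a matrix of Frobenius norm at most $k^{5/6}$.

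The remaining pairs are edges of the graph $\Gamma$ that joins two centers when they are at distance two and neither midpoint is a hub. We claim that distinct centers $u,u'$ have at most $2t$ common neighbors in $\Gamma$. If they have any, their distance is two or four. At distance four they have at most $\binom42=6$. At distance two, let $w$ be a common neighbor, and let $x$ be the coordinatewise majority of $u,u',w$. Then $x$ is adjacent to all three. It is one of the two midpoints of $u,u'$. It is also a midpoint of $u,w$, so it is not a hub. Each of the two choices of $x$ therefore leaves fewer than $t$ choices of $w$, which proves the claim.

So the square of the adjacency matrix of $\Gamma$ has row sums at most $k+2tk\le6k^{5/3}$. Altogether,
$$\|B_2\|\le(1+\sqrt6)\,k^{5/6}\le4k^{5/6}.$$

*Conclusion* Since $\varepsilon\le\sqrt{\ln k/k}$, the quantity (3.6) is $O(k^{-1/12}\log k)$. By (3.5), every diagonal entry of $M$ is at least $k^{-1/24}$. The lemma follows for large $k$. □

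### 3.3 Analysis

*Proof of the upper bounds in Theorem 1.2* In items 1 and 2 we have $g\le\frac1{14}\sqrt{\ln k/k}$. So $\varepsilon^2k\le4g^2k\le\frac1{49}\ln k$, and Lemma 3.2 applies. Set
$$\eta=\frac{\alpha\,e^{-4gk}}{8k}.$$

For each $z\in\{0,1\}^n$, take $\phi_z$ from Lemma 3.1 with $U=V$ and $K=k$. Its expectation on a sample is within $\eta$ of $F(z)$. By Hoeffding's inequality and a union bound over fewer than $2^k$ points,
$$O\big(k\,\eta^{-2}\max_z\|\phi_z\|_\infty^2\big)$$
samples give all the values $F(z)$ to within $2\eta$, with probability at least $2/3$.

Since $\sum_x|L_v(x)|\le(1+\varepsilon)^n\le e^{2gk}$, we obtain the left side of (3.4) to within $2\eta e^{2gk}$ for each $v$. Inverting $M$ gives every $Q_u(u)\pi(u)$ to within
$$2k^{1/24}\cdot\sqrt k\cdot2\eta e^{2gk}\le4k\eta e^{2gk}.$$
We divide by the known number $Q_u(u)\ge(1-g)^k\ge e^{-2gk}$, and get $\pi(u)$ to within $\alpha/2$.

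As $\log(1/\eta)=O(gk+\log(k/\alpha))$, the first norm bound in Lemma 3.1 gives item 2. In item 1, for large $k$ we have $3gk\le k^{-a/2}$ and $\eta=\Omega(\alpha/k)$. The second norm bound then gives $(k/\alpha)^{O(1/a)}$ samples. □

## 4 Unknown centers and unknown noise

The estimators of Lemma 3.1 do not depend on the numbers $p_{v,i}$. They do depend on the centers, but we can afford to evaluate them for every candidate set of centers.

*Proof of the upper bound in Theorem 1.3* Let $\eta=\alpha/4$. For every nonempty $U\subseteq\{0,1\}^n$ of size at most $2k$, fix fewer than $2k$ coordinates on which its elements are distinct. For $z\in U$, let $\phi_{U,z}$ be the estimator of Lemma 3.1 on these coordinates, with $K=2k$ and $b=a/2$.

There are at most $2k\cdot2^{2kn}$ such estimators, each bounded by $(k/\alpha)^{O(1/a)}$. So $n(k/\alpha)^{O(1/a)}$ samples ensure, with probability at least $2/3$, that every empirical mean $\hat\phi_{U,z}$ is within $\eta$ of its expectation. Assume that this happens.

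Call a distribution $\pi'$ with support size at most $k$ *consistent* if
$$|\hat\phi_{U,z}-\pi'(z)|\le2\eta+2gk$$
whenever $U$ contains the support of $\pi'$ and $z\in U$. The algorithm outputs any consistent distribution.

The true distribution $\pi$ is consistent. Indeed, an extra flip occurs in the coordinates chosen for $U$ with probability at most $2gk$. So on these coordinates, $Q_u(z)$ is within $2gk$ of $\mathbf 1[u=z]$.

Now let $\pi'$ be consistent, and let $U$ be the union of the supports of $\pi$ and $\pi'$. Then $|\pi'(z)-\pi(z)|\le4\eta+4gk=\alpha+4gk$ for all $z\in U$, and both distributions vanish outside $U$. □

## 5 Future work

The bounds in Theorem 1.2(2) differ by a factor of $\log k$ in the exponent when $\gamma k\ge\log(k/\alpha)$. We also do not know whether polynomially many samples suffice at $\gamma=1/k$. The algorithm of Sect. 4 searches over all candidate populations, and an efficient version would be of interest.

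Theorem 1.5 is tight for constant $\gamma$, but it does not determine the right separation when $\gamma$ tends to zero. Our examples with polynomially small spread contain centers that are very close to each other. Does a large constant separation already allow spread $1/\mathrm{polylog}(k)$?

Finally, when each center has a single flip probability, Theorem 1.2 and Proposition 1.6 place the threshold for identifiability between the orders $\sqrt{\log k/k}$ and $1/\log k$. Its location remains open.
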